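# Loop elimination can be harder than elementarity: the $k$-loop bound for capacitated arc routing on networks of bounded pathwidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Branch-and-price algorithms for the capacitated arc-routing problem often replace elementary routes by $k$-loop-free routes, accepting a weaker bound in return for easier pricing. The labeling algorithm of Bode and Irnich (2014) is pseudo-polynomial up to a factor $2^{O(k\log k)}$. We show that, when $k$ is part of the input, the relaxation can be much harder than the problem it relaxes. Our instances have unit demands, an unlimited fleet, costs in $\{0,1,2\}$, maximum degree three, and pathwidth bounded by an absolute constant. On such instances the elementary bound is computable in polynomial time. Deciding whether the weaker $k$-loop bound is at most a given integer is PSPACE-complete if the capacity is encoded in binary. If the capacity is at most the total demand, the problem remains NP-hard. In that case the factor $2^{O(k\log k)}$ cannot be reduced to $2^{o(k\log k)}$ under the exponential time hypothesis, or to $(k!)^{1-\varepsilon}$ under its strong version. The lower bounds carry over to exact pricing.

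*Keywords:* Loop elimination, Column generation, Capacitated arc-routing problem, Computational complexity

## 1. Introduction

This paper continues the worst-case analysis begun by Irnich and Villeneuve (2006) and Bode and Irnich (2014). Pricing elementary routes is strongly NP-hard in many routing problems (Dror, 1994; Spliet, 2023). A common remedy is to admit routes that repeat a task, provided that the repetitions are far enough apart. Irnich and Villeneuve developed the dominance rules for this relaxation in node routing. Bode and Irnich extended them to two task sets, as their branching scheme for the capacitated arc-routing problem (CARP) requires (Bode & Irnich, 2012). Their final theorem shows that, for fixed $k$, pricing with $(k,2)$-loop elimination is asymptotically as fast as the routine of Letchford and Oukil (2009). The hidden factor is $2^{O(k\log k)}$.

Two expectations underlie this line of work: relaxing elementarity makes the computation easier, and a sparse network helps further. One may therefore hope for a much better dependence on $k$ in very sparse networks, especially in those where elementary pricing is itself polynomial. We show that, under standard complexity assumptions, there is no such improvement.

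The closest earlier result is due to Fluschnik, Kellerhals, and Renken (2024). They consider walks in node-colored digraphs in which any $k$ consecutive nodes have different colors. Under the exponential time hypothesis, they rule out a factor $2^{o(k\log k)}$. We take from them the idea of keeping a permutation in the recent history of a walk. We also use their source problem, which is due to Lokshtanov, Marx, and Saurabh (2018). Their construction places each color on many nodes and does not bound the width of the graph. In the CARP, a task belongs to one undirected edge, and a vehicle may cross that edge without servicing it.

Three other results are related. Moving a snake between prescribed positions in a graph is PSPACE-complete (De Biasi & Ophelders, 2018) and is fixed-parameter tractable in the length of the snake (Gupta, Sa'ar, & Zehavi, 2020). Wrochna (2018) proved that several reconfiguration problems remain PSPACE-complete at bounded bandwidth, and our intermediate problem is of this kind. For $ng$-routes, You (2026) gives instances on which a near-elementary bound requires exponentially many states in the dynamic program, although a counting relaxation needs few. That result concerns a particular state space, whereas ours apply to all algorithms.

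Our contribution has two parts. First, we obtain PSPACE-hardness and conditional factorial lower bounds on a class of undirected networks where the elementary problem is easy. Second, we prove them for the value of the master program itself. Hence they cannot be avoided by a favorable choice of dual prices or by abandoning column generation. No non-follower constraints occur in our instances, so the results already apply at the root node of $(k,2)$-loop elimination.

Section 2 states the main theorem and shows how a route can simulate a computation. Section 3 derives the hardness results, and Section 4 concludes. The remaining proofs are in the Appendix.

## 2. Loop elimination on networks of bounded pathwidth

### 2.1. Routes, bounds, and pricing

An instance consists of a connected undirected graph $G=(V,E)$, a depot $d$, a set $E_R$ of $m$ required edges, a capacity $C$, and integer deadheading costs $c_e\ge 0$. Throughout, all demands equal one and the fleet is unlimited.

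A *route* $\rho$ is a closed walk from $d$ in which between 1 and $C$ traversals of required edges are marked as services. Let $a_e(\rho)$ be the number of services of $e$, and let $c(\rho)$ be the cost of the unmarked traversals. Service costs only add a constant to the master program and are omitted.

The *time* of a service is its position in the sequence of all services of the route. A route is *$k$-loop-free* if the times of any two services of the same edge differ by at least $k$. The *$k$-loop bound* is

$$z_k=\min\Big\{\sum_\rho c(\rho)\lambda_\rho:\ \sum_\rho a_e(\rho)\lambda_\rho=1\ \ (e\in E_R),\ \lambda\ge0\Big\},\tag{1}$$

where $\rho$ ranges over the $k$-loop-free routes. The *elementary bound* $z_\infty$ uses only routes with $a_e(\rho)\le 1$ for all $e$. We have $z_2\le z_3\le\dots\le z_{m+1}=z_\infty$, and we assume $k\le m+1$.

Program (1) is usually strengthened by cuts for node sets $S\subseteq V\setminus\{d\}$ (see Belenguer & Benavent, 2003). Let $E_R(S)$ be the set of required edges with at least one end in $S$.

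- The *capacity inequality* says that the routes, weighted by $\lambda$, enter $S$ at least $\lceil |E_R(S)|/C\rceil$ times.
- The *odd-cut inequality* applies if an odd number of required edges leave $S$. It says that the weighted number of deadheading traversals of the cut is at least one.

The *pricing problem* asks, for given rational prices $\pi$, for a column $(a(\rho),c(\rho))$ minimizing $c(\rho)-\pi^\top a(\rho)$. Deadheading can be restricted to shortest paths, so columns have polynomial encoding length. Pricing solves the separation problem for the dual of (1). By the equivalence of separation and optimization (Grötschel, Lovász, & Schrijver, 1988), each bound is therefore computable in polynomial time with an oracle for its pricing problem on the same instance.

Recall that a graph has pathwidth at most $w$ if there is a sequence of node sets (bags) of size at most $w+1$ such that every edge lies in a bag and every node occupies a nonempty interval of bags. Let $\mathcal N(w)$ be the class of instances with costs in $\{0,1,2\}$, maximum degree at most three, and pathwidth at most $w$. The following upper bounds use standard techniques.

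**Proposition 1.** *For fixed $w$, elementary pricing and the computation of $z_\infty$ take polynomial time on $\mathcal N(w)$. For every instance and every $k$, the bound $z_k$ is computable in polynomial space.*

The exponential time hypothesis (ETH) states that, for some $\delta>0$, 3-SAT with $n$ variables cannot be solved in time $O(2^{\delta n})$. Its strong version (SETH) states that for every $\varepsilon>0$ there is a $q$ such that $q$-SAT cannot be solved in time $O(2^{(1-\varepsilon)n})$ (Impagliazzo & Paturi, 2001). Our main result is the following.

**Theorem 1.** *There is a constant $w_0$ for which the following holds. Consider the problem of deciding whether $z_k\le\Pi$, given an instance in $\mathcal N(w_0)$ and integers $k$ and $\Pi$.*

*(a) The problem is PSPACE-complete if $C$ is encoded in binary.*

*(b) It is NP-hard even if $C\le m$.*

*(c) Even if $C\le m$, it cannot be solved in time $2^{o(k\log k)}|E|^{O(1)}$ unless ETH fails. For any $\varepsilon>0$, it cannot be solved in time $(k!)^{1-\varepsilon}|E|^{O(1)}$ unless SETH fails.*

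*The hardness statements remain true if any capacity and odd-cut inequalities are added to (1).*

By the oracle reduction above, the same lower bounds hold for pricing, with hardness understood under Turing reductions. Conversely, the algorithm of Bode and Irnich (2014) yields $z_k$ in time $2^{O(k\log k)}|E|^{O(1)}$ on these instances when $C\le m$. Under ETH, the order of its exponent is thus optimal. Since $\Pi$ is an integer, the rounded bound $\lceil z_k\rceil$ is equally hard to compute.

### 2.2. Pass systems

We use an intermediate problem. A *pass system* consists of the following data.

1. A digraph whose nodes, called *states*, lie in layers $1,\dots,h$. Every arc leads from one layer to the next.
2. A partition of the states into *cells*. Each cell lies within one layer, and the first layer is a single cell.
3. A set of *forbidden pairs* $(\sigma,\sigma')$. These are ordered pairs of distinct states from the same cell.
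4. A set of *initial* states in the first layer and a set of *final* states in the last layer.
5. A *memory size* $M$. A state in the last layer may carry a *test* $u\in\mathbb Z_M$.

The *cell graph* has the cells and the elements of $\mathbb Z_M$ as its nodes. Two cells are adjacent if an arc joins them, and a cell is adjacent to the tests of its states. The system has *width* at most $w$ if every cell has at most $w$ states and the cell graph has pathwidth at most $w$.

A *pass* is a path from the first layer to the last. A sequence of passes $P_0,\dots,P_{N'}$ is *legal* if

- $P_0$ starts in an initial state and $P_{N'}$ ends in a final state, and
- no forbidden pair $(\sigma,\sigma')$ has $\sigma\in P_t$ and $\sigma'\in P_{t+1}$ for some $t$.

The sequence *agrees* with a bijection $\psi:\mathbb Z_M\to\mathbb Z_M$ if $\psi(t\bmod M)=u$ whenever $t<N'$ and $P_t$ ends in a state with test $u$.

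**Theorem 2.** *For every $w$ there is a $w'$ with the following property. Let a pass system of width at most $w$, with $h$ layers and $M\ge6$, be given together with a multiple $N\ge24$ of $M$ in binary. Assume that every legal sequence $P_0,\dots,P_{N'}$ has $N'\ge N$. Then one can construct, in polynomial time, an instance in $\mathcal N(w')$ and integers $k=M+O(wh)$ and $\Pi$ such that:*

*(i) If some legal sequence $P_0,\dots,P_N$ agrees with some bijection, then $z_k=\Pi$. This value is attained by a solution satisfying all capacity and odd-cut inequalities.*

*(ii) Otherwise, $z_k>\Pi$.*

*If $N$ is given in unary, one can also ensure $C\le m$.*

### 2.3. Construction of the network

We first ignore the degree bound. It is restored in Appendix A.5.

#### 2.3.1. Gadgets and tight routes

The network consists of two *hubs*, the depot $d$ and a node $o$, and of node-disjoint gadgets. We call the two ends of each required edge its tail and its head. There are two kinds of gadgets.

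- A *single* is one required edge of cost 1. It has one *port*, whose *entry* is the tail and whose *exit* is the head.
- A *triple* is a cycle of six edges of cost 1. Three of them, $e_0,e_1,e_2$, are required. The others join the head of $e_i$ to the tail of $e_{i+1}$, with indices modulo 3. Port $i\in\{0,1,2\}$ has the tail of $e_i$ as its entry and the head of $e_{i+2}$ as its exit.

Each gadget node is the entry or the exit of exactly one port. A *forward traversal* of a port runs along the gadget from entry to exit and services all its required edges. For port $i$ of a triple, the order is $e_i,e_{i+1},e_{i+2}$. A *backward traversal* is the reverse of a forward one. Like the exclusive-or gadgets in reductions to Hamiltonian cycle problems, a triple lets several paths share tasks while keeping the paths apart.

All remaining edges are non-required. A *link* has cost 2 and joins the exit of one port to the entry of a port of another gadget. A *spoke* has cost 1 and joins a hub to a gadget node.

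Put $\pi_e=2$ for singles and $\pi_e=4/3$ for the required edges of triples. Then $\Pi=\sum_{e\in E_R}\pi_e$ is an integer.

**Lemma 1.** *Let $k\ge4$. Every $k$-loop-free route satisfies $c(\rho)\ge\pi^\top a(\rho)$. Equality holds if and only if the route consists of a spoke, a sequence of port traversals, and another spoke, where consecutive traversals are joined by one link or by two spokes at the same hub.*

We call a route *tight* if equality holds. By Lemma 1, $z_k\ge\Pi$, and $z_k=\Pi$ holds exactly when (1) has a feasible solution using only tight routes.

#### 2.3.2. Encoding a pass system

We begin by doubling the system. Take two disjoint copies of its digraph and merge the two copies of each cell. A copied state keeps its test and its initial or final status. A pair of copied states is forbidden if the pair of originals is. Legal sequences of the doubled system project to legal sequences of the original. Conversely, alternating between the copies lifts any legal sequence to one in which consecutive passes share no state.

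Put $b=\max\{2w,10\}$, and give the states of each cell distinct numbers $i(\sigma)\in\{1,\dots,b\}$. A *chain* is a sequence of ports, each linked to the next. Its entry is that of its first port, and its exit is that of its last port. The network has six parts.

1. **Routines.** Each state $\sigma$ has a chain of $2b$ ports, called its routine. Each forbidden pair $(\sigma,\sigma')$ has a triple $[\sigma,\sigma']$. Port 0 of this triple occupies position $b+i(\sigma')$ in the routine of $\sigma$, and port 2 occupies position $i(\sigma)$ in the routine of $\sigma'$. Every other position holds port 0 of a new *private* triple. In particular, position $i(\sigma)$ in the routine of $\sigma$ holds a private triple, the *guard* of $\sigma$. For each arc of the system, the routine of its tail is linked to the routine of its head.

2. **Clock.** There are three triples $A_\varphi$, $\varphi\in\mathbb Z_3$. Clock block $\varphi$ is the chain consisting of port 0 of $A_\varphi$ followed by port 2 of $A_{\varphi-1}$. Its entry has a spoke to $o$, and it is linked to every routine of the first layer.

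3. **Prologue.** This chain consists of port 0 of a new triple, followed by port 2 of the guard of every non-initial state in the first layer. Its entry has a spoke to $d$, and it is linked to clock block 0.

4. **Memory.** There are singles $x_u$, $u\in\mathbb Z_M$, each with spokes from both ends to $o$. A last-layer routine whose state has test $u$ is linked to $x_u$. Each last-layer routine without a test has a spoke from its exit to $o$.

5. **Goal.** There is a single $g$, and there are two *goal chains*, each using port 0 of $k$ new triples. Both chains are linked to $g$. The single $g$ and all routines of final states are linked to both chains. The exit of $g$ has a spoke to $d$.

6. **Short routes.** Both ends of port 1 of every triple have spokes to $d$. This gives a tight route that services only that triple.

A *sweep* is a forward traversal of a clock block followed by the routines of a pass. It contains $\Lambda=6+6bh$ services. A *lap* is a forward traversal of a goal chain followed by $g$. Let $\Lambda_0$ be the number of services in the prologue, and set

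$$k=\Lambda+M,\qquad R=\frac{N(M-1)}{M},\qquad C=\Lambda_0+(N+1)\Lambda+N(M-1)+(3k+1)R.\tag{2}$$

If $N$ is given in unary, we add $C$ further triples that have only their short routes. Then $C\le m$.

The routes of interest have the form

$$\text{prologue},\ S_0,\ Y_0,\ S_1,\ Y_1,\ \dots,\ Y_{N'-1},\ S_{N'},\ \text{laps},\tag{3}$$

where each $S_t$ is a sweep and each $Y_t$ is a sequence of memory services. The clock gives $|Y_t|\ge M-1$, and the capacity will force equality. The memory edges must then recur in a fixed cyclic order, which represents $\psi$. Each sweep meets this order one position earlier than the previous sweep did. In this way, a network of constant width can read every entry of a permutation of almost $k$ elements.

**Example 1.** Let a sweep use clock block $\varphi$ at times $1,\dots,6$. It services $e_0,e_1,e_2$ of $A_\varphi$ and then $e_2,e_0,e_1$ of $A_{\varphi-1}$. Suppose the next sweep starts at time $L+1$ with block $\varphi'$.

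- If $\varphi'=\varphi+1$, the only common clock triple is $A_\varphi$. Its edge $e_2$ recurs at distance $L+1$, and the other two recur at distance $L+4$.
- If $\varphi'=\varphi$, all six edges recur at distance $L$.
- If $\varphi'=\varphi-1$, edge $e_0$ of $A_{\varphi-1}$ recurs at distance $L-4$.

Hence $k$-loop-freeness always requires $L\ge k-1$. For $\varphi'=\varphi+1$, the clock permits $L=k-1$.

## 3. Hardness results

We now construct two families of pass systems whose width is an absolute constant. In both, every state carries a *header* of a few bits. Arcs join only states with equal headers, so that each pass has one header.

### 3.1. Polynomial-space computations

Fix a deterministic one-tape machine that decides a PSPACE-complete language in polynomial space. Assume that it has a unique accepting configuration and that it keeps its configuration after halting.

For a given input, choose a polynomially bounded $h\ge6$ such that configurations can be written as words of length $h$ and the machine halts within $N=2^{h-1}$ steps. Add a second track holding an $h$-bit counter, which starts at 0 and increases modulo $2^h$ in every step. A fixed nondeterministic finite automaton, reading a configuration $X$ and a word $Y$ in parallel, can check that $Y$ is the successor of $X$.

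Let each of the $h$ layers be one cell. A state consists of a transition of this automaton and a header with a parity bit, an initial flag, and a final flag. Arcs join consecutive transitions. In the first layer we keep only transitions leaving the start state of the automaton, and in the last layer only transitions entering an accepting state. A pass therefore spells an accepted pair $(X,Y)$.

If the initial flag is set, we keep only the states whose $X$-letter matches the start configuration with counter 0. If the final flag is set, we keep only those matching the accepting configuration with counter $N$. The flags also designate the initial and final states.

A pair $(\sigma,\sigma')$ of distinct states in a cell is forbidden unless their parities differ and the $X$-letter of $\sigma'$ equals the $Y$-letter of $\sigma$. We take $M=8$ and use no tests.

In a legal sequence, consecutive passes of equal parity are identical. For consecutive passes of different parity, the word $X$ of the second is the word $Y$ of the first. Thus every legal sequence follows the computation, possibly with repetitions, and has $N'\ge N$. One with $N'=N$ exists exactly when the machine accepts. Theorem 2 and Proposition 1 give Theorem 1(a).

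### 3.2. Hitting sets with a permutation

In the *permutation hitting problem*, sets $F_1,\dots,F_T\subseteq\mathbb Z_M\times\mathbb Z_M$ are given. The question is whether there is a bijection $\psi$ such that every $F_i$ contains a pair $(j,\psi(j))$.

**Lemma 2.** *Let $M\ge6$ be even, let $1\le T\le M^2$, and put $N=TM^2$. In polynomial time one can construct a pass system with memory size $M$, width $O(1)$, and $O(\sqrt M)$ layers in which every legal sequence has $N'\ge N$. A bijection agrees with some legal sequence $P_0,\dots,P_N$ if and only if it hits all sets $F_i$.*

By Theorem 2, such an instance reduces in polynomial time to the problem of Theorem 1, with $C\le m$ and

$$k=M+O(\sqrt M).\tag{4}$$

It remains to encode satisfiability. Split the variables of a formula into $M$ groups, indexed by $\mathbb Z_M$, of $r$ variables each, adding dummy variables if necessary. Given strings $\alpha_u\in\{0,1\}^r$ for $u\in\mathbb Z_M$, define

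$$F_i=\{(j,u):\text{ assigning }\alpha_u\text{ to group }j\text{ satisfies clause }i\}.$$

A hitting bijection exists if and only if some satisfying assignment uses exactly this multiset of strings.

For Theorem 1(b), take a formula with $n$ variables and $T$ clauses. Put $r=1$ and $M=2\max\{n,T,3\}$, and let half of the strings be 0 and half be 1. Every assignment of the original variables can be balanced by the dummy variables. This proves NP-hardness.

For Theorem 1(c), we use the sparsification lemma of Impagliazzo, Paturi, and Zane (2001). For fixed $q$ and $\delta>0$, it writes a $q$-CNF formula on $n$ variables as a disjunction of at most $2^{\delta n}$ such formulas with $O(n)$ clauses each, in time $2^{\delta n}n^{O(1)}$.

Consider one of these sparse formulas. Let $M\ge6$ be the smallest even integer with $M\lfloor\log_2M\rfloor\ge n$, and put $r=\lfloor\log_2M\rfloor$. Then $M\log_2M=(1+o(1))n$, and $T\le M^2$ for large $n$. We try all multisets of $M$ strings. Their number is

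$$\binom{M+2^r-1}{M}\le4^M=2^{o(n)}.$$

Each multiset yields a CARP instance of size $n^{O(1)}$. By (4), it satisfies $\log_2k!\le k\log_2k=(1+o(1))n$.

An algorithm with factor $2^{o(k\log k)}$ would therefore solve 3-SAT in time $2^{(\delta+o(1))n}$ for every $\delta>0$, contradicting ETH. An algorithm with factor $(k!)^{1-\varepsilon}$, where $0<\varepsilon<1$, would solve $q$-SAT in time $2^{(1-\varepsilon/2+o(1))n}$ for every $q$ by taking $\delta=\varepsilon/2$. This contradicts SETH.

Finally, cuts cannot decrease the value of (1), and they leave it unchanged in case (i) of Theorem 2. This completes the proof of Theorem 1.

## 4. Conclusions

On unit-demand networks of bounded pathwidth, the sequence $z_2\le z_3\le\dots\le z_\infty$ is easy to compute at both ends. We have shown that its intermediate members can be hard once the pathwidth bound is a sufficiently large constant. Under ETH, the factor $2^{O(k\log k)}$ of the known labeling algorithm is unavoidable there, up to the constant in the exponent.

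The reason for the difference is the role of order. Whether a route is elementary depends only on how often it services each edge, and this can be checked across a small separator. Whether it is $k$-loop-free also depends on the order of the services, and that order can store a computation.

The results concern exact values and growing $k$, so they do not conflict with the good performance reported for $k\le4$. Our networks need not be planar, we have not tried to minimize $w_0$, and we have not considered cuts other than capacity and odd-cut inequalities. We leave open whether $z_k$ can be computed in polynomial time on trees or on planar networks of bounded pathwidth.

## Appendix A. Proofs

### A.1. Proof of Proposition 1

An elementary route is described, up to order, by its set of serviced edges and the number of traversals of each edge. The traversed edges must form a connected multigraph that contains $d$ and has even degrees. If an edge is traversed at least three times, two deadheading traversals can be removed. Multiplicities 0, 1, and 2 therefore suffice.

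Compute a path decomposition of bounded width (Bodlaender, 1996), add $d$ to all bags, and append the bag $\{d\}$. Process the edges along the decomposition. Store the least reduced cost for each combination of the following data: the bag nodes used so far, their partition into components, their degree parities, and the number of services. A used node may leave the bag only if its degree is even and its component retains another bag node. Each table has $O(m)$ entries. Hence elementary pricing, and with it $z_\infty$, is polynomial.

A $k$-loop-free route can be guessed step by step. It suffices to store the current node, the last $k-1$ services, the service counts, and the cost. By Savitch (1970) and binary search, an optimal column can be found in polynomial space. The oracle reduction of Section 2.1 then computes $z_k$ in polynomial space. $\square$

### A.2. Proof of Lemma 1

Let the route have $\ell$ services. Split them into $p$ maximal *runs* of consecutive services in the same gadget.

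Within a run, consecutive services concern different edges. Required edges are node-disjoint, so the deadheading between these services costs at least 1. Moving between different gadgets costs at least 2. Leaving and reaching the depot cost at least 1 each. Thus

$$c(\rho)\ge(\ell-p)+2(p-1)+2=\ell+p.$$

Since $k\ge4$, a run has at most three services in a triple and one in a single. A run with $j$ services therefore has total price at most $j+1$, with equality exactly when it services the whole gadget. Hence $\ell+p\ge\pi^\top a(\rho)$.

If equality holds throughout, each run services its whole gadget with connections of cost 1, so it is a port traversal. A connection of cost 2 between different gadgets is a link or a pair of spokes. The first and last connections are single spokes.

Conversely, a route of the stated form costs 4 per traversal of a triple and 2 per traversal of a single. This equals its total price. $\square$

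### A.3. Proof of Theorem 2(ii)

Suppose that $z_k=\Pi$, and take an optimal solution $\lambda$. All its routes are tight. Cutting routes at intermediate visits to $d$ preserves feasibility and cost, so we assume that there are no such visits.

*Step 1: every route of the solution that services $g$ has the form (3), up to reversal.*

Reverse the route if necessary so that some service of $g$ is forward. A link joins an exit to an entry, so two traversals joined by a link have the same direction. After this service of $g$, the route can therefore only make further laps and return to $d$.

Now trace the route backward in time. The entries of $g$, of the goal chains, and of the routines have no spokes. We therefore pass through some laps and then through a sweep that ends in a final state.

Every sweep is entered either from the prologue or from $o$. In the first case we have reached the start of the route. In the second case, take the maximal sequence $Y$ of memory services immediately before the sweep, which may be empty. Since $M<k$, we have $|Y|\le M$.

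Neither $o$ nor a memory edge is adjacent to $d$, so some traversal precedes $Y$. It ends at a node adjacent to $o$ or to a memory edge. This node is the exit of a last-layer routine or the entry of a clock block.

If it is the entry of a clock block, that entire block has just been traversed backward. Any two clock blocks share a triple. Some edge would then recur at distance at most $M+11<k$, which is impossible. Hence $Y$ is preceded by a sweep, and induction gives (3).

*Step 2: the passes $P_0,\dots,P_{N'}$ of these sweeps form a legal sequence.*

The last pass ends in a final state. If $P_0$ started in a non-initial state, the guard of that state would be serviced both in the prologue and in $S_0$. The distance would be at most $6b+5<k$.

Suppose that $(\sigma,\sigma')$ is forbidden, with $\sigma\in P_t$ and $\sigma'\in P_{t+1}$. The sweeps $S_t$ and $S_{t+1}$ start $\Lambda+|Y_t|\le k$ time units apart. The two states lie in the same layer, and $[\sigma,\sigma']$ has an earlier position in the routine of $\sigma'$ than in that of $\sigma$. The two traversals of this triple therefore start at most $k-3$ units apart. Its edges recur at distance at most $k-1$, a contradiction.

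By the assumption of the theorem, it follows that $N'\ge N$.

*Step 3: some route has $N'=N$ and $|Y_t|=M-1$ for all $t$.*

By Example 1, $\Lambda+|Y_t|\ge k-1$, that is, $|Y_t|\ge M-1$. Every route of the solution that services $g$ thus contains at least $N(M-1)=RM$ memory services. The memory edges have total coverage $M$ in (1). These routes therefore have total weight at most $1/R$.

Since $g$ has coverage one, one of them makes at least $R$ laps. By the value of $C$ in (2), this route has $N'=N$ and $|Y_t|=M-1$ for every $t$.

*Step 4: the sequence of this route agrees with a bijection.*

Let $y_0,y_1,\dots$ be the indices of its memory services. If $0<j-i\le M-1$, at most one sweep lies between the services numbered $i$ and $j$. Their times differ by at most $M-1+\Lambda<k$, so $y_i\ne y_j$.

Any $M$ consecutive terms are thus a permutation of $\mathbb Z_M$. It follows that the sequence has period $M$. Define the bijection $\psi(j)=y_{(-j)\bmod M}$.

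The first memory service after $S_t$ has index $y_{t(M-1)}=\psi(t\bmod M)$. If $P_t$ ends in a state with test $u$, this service must be $x_u$. Hence the sequence agrees with $\psi$. $\square$

### A.4. Proof of Theorem 2(i)

Let $P_0,\dots,P_N$ be legal and agree with $\psi$. By the doubling, we may assume that consecutive passes share no state.

Define a *main route* of the form (3) as follows. Sweep $S_t$ uses clock block $t\bmod3$ and pass $P_t$. Each $Y_t$ has $M-1$ services. The memory services have indices $y_i=\psi((-i)\bmod M)$ for $i\ge0$. The route ends with $R$ laps that alternate between the two goal chains. All traversals are forward.

Agreement with $\psi$ ensures that the required links to memory edges exist. The route has exactly $C$ services and has the shape described in Lemma 1.

*The main route is $k$-loop-free.* We check each kind of repetition.

- Successive services of a memory edge are $M$ positions apart in $(y_i)$ and have a sweep between them. Their distance is at least $M+\Lambda=k$.
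- Edges in the laps recur at distance at least $3k+1$.
- No triple occurs twice within a sweep or within the prologue. The prologue shares no triple with $S_0$, because $P_0$ starts in an initial state.
- At least $\Lambda+M-1=k-1$ services separate the prologue from all later sweeps. The same holds for any two non-consecutive sweeps.
- Consecutive sweeps start $k-1$ units apart. Their clock blocks are compatible by Example 1, and they share no private triple. If they share $[\sigma,\sigma']$, legality implies that $\sigma'$ belongs to the earlier sweep and $\sigma$ to the later one. The two traversals then start at least $k+2$ units apart, so the edges recur at distance at least $k$.

*The solution.* Count the prologue as part of $S_0$. The same observations show that no triple occurs in three consecutive sweeps. A triple outside the goal chains is therefore traversed at most

$$2\lceil(N+1)/3\rceil\le 2(N+3)/3\le3N/4$$

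times, where we use $N\ge24$. A triple in a goal chain is traversed at most $\lceil R/2\rceil\le3N/4$ times. Every single is serviced exactly $R$ times, and $R\ge5N/6$ because $M\ge6$.

Give the main route weight $1/R$. If it traverses a triple $\nu$ times, give the short route of that triple weight $1-\nu/R$, which is at least $1/10$. This solution is feasible and uses only tight routes. Hence $z_k=\Pi$.

*Odd-cut inequalities.* The weighted routes form a circulation. The services send exactly one unit along each required edge, from tail to head. If an odd number of required edges cross a cut, their net flow across it is an odd integer. Deadheading must cancel this flow, so it amounts to at least one.

*Capacity inequalities.* First let $0<|E_R(S)|<k$. The right-hand side is one, since $k\le C$. Choose $e\in E_R(S)$. Between two services of $e$, a $k$-loop-free route services at least $k-1$ other distinct edges, so it leaves $S$. Each route therefore enters $S$ at least $a_e(\rho)$ times, and the weighted total is at least one.

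Now let $|E_R(S)|\ge k$, and let $p$ triples have an edge in $E_R(S)$. Then $|E_R(S)|\le3p+M+1$. Since $C\ge k\ge M+66$, we obtain $p\ge20$ and $(3p+M+1)/C\le p/20$. The short routes alone enter $S$ with total weight at least

$$p/10\ \ge\ 1+p/20\ \ge\ \lceil|E_R(S)|/C\rceil.\qquad\square$$

### A.5. Proof of the width and degree bounds in Theorem 2

Remove the two hubs, the clock triples, the first triple of the prologue, the single $g$, and the entries of the two goal chains. This removes a constant number of nodes.

What remains of the goal chains and the padding triples has bounded pathwidth. Group the other nodes by the cell or memory element to which their gadget belongs. Each group has $O(b^2)$ nodes. Edges join only groups that are equal or adjacent in the cell graph. The pathwidth of the whole network is therefore $O(b^2w)$.

Take a path decomposition of this width, and order the edges by the first bag that contains them. Replace each node by a path of non-required edges of cost 0, with one copy of the node for each incident edge, in this order. Any copy of $d$ may serve as the depot. The maximum degree is now at most three.

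While scanning the decomposition, it suffices to keep the latest copy of each bag node and the two copies being introduced. The pathwidth therefore grows by at most two. Distances between the depot and the ends of required edges are unchanged, and so is $z_k$. The verification of the cuts in Appendix A.4 applies unchanged to the new network. $\square$

### A.6. Proof of Lemma 2

*The intended passes.* For $0\le t\le N$, put $u(t)=\lfloor t/M\rfloor\bmod M$. Block $i$ consists of the values $(i-1)M^2\le t<iM^2$. Within each block, $(t\bmod M,u(t))$ takes every value in $\mathbb Z_M\times\mathbb Z_M$. Call $t$ *eligible* if it lies in block $i$ and this pair belongs to $F_i$.

A pass will encode numbers $t\in\{0,\dots,N\}$ and $u\in\mathbb Z_M$ and two bits $\beta,\theta$, subject to these conditions:

- (P1) $u\equiv u(t)\pmod2$;
- (P2) $\theta=1$ only if $t$ is eligible;
- (P3) if $t=iM^2$ for an integer $i$, then $\beta\equiv i\pmod 2$.

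The pass ends in a state with test $u$ if $\theta=1$, and has no test otherwise. An initial pass has $t=u=0$, and a final pass has $t=N$. A pass $(t',u',\beta',\theta')$ may follow $(t,u,\beta,\theta)$ exactly when

$$t'-t\in\{0,1\},\qquad (u'-u)\bmod M\in\{0,1\},\qquad \text{and}\quad \beta'=\beta\ \text{ unless }\theta=1.\tag{5}$$

*Correctness.* By (5), every legal sequence has $N'\ge N$. If $N'=N$, pass $P_t$ encodes the number $t$.

It also encodes $u=u(t)$. Indeed, both values start at 0 and advance by 0 or 1 modulo the even number $M$. Condition (P1) makes their advances equal.

By (P3), the bit $\beta$ differs between $P_{(i-1)M^2}$ and $P_{iM^2}$. Some $P_t$ with $t$ in block $i$ therefore has $\theta=1$. If the sequence agrees with $\psi$, then $\psi(t\bmod M)=u(t)$. By (P2), $\psi$ hits $F_i$.

Conversely, let $\psi$ hit all sets. In each block, choose one eligible $t$ with $\psi(t\bmod M)=u(t)$. Set $\theta=1$ exactly at these values, start with $\beta=0$, and flip $\beta$ after each of them. This gives a legal sequence that agrees with $\psi$.

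*The trees.* We implement $t$ and $u$ as leaves of two trees. Let $s=\lceil\sqrt M\rceil$, and let $B_0$ be a single node. Obtain $B_{j+1}$ from a path of $s$ nodes, rooted at one end, by hanging a copy of $B_j$ from every node. The tree $B_9$ has $s^9\ge M^4+1\ge N+1$ leaves, depth $O(s)$, and at most two children per node.

Keep only the root paths of as many leaves as needed, and subdivide leaf edges until all leaves have the same depth. The resulting tree has bounded pathwidth, because hanging trees from a path raises their maximum pathwidth by at most one. Order the children of each node, and number the leaves from left to right.

Take one such tree with leaves $0,\dots,N$ and a second with leaves $0,\dots,M-1$. Join every leaf of the first tree to the root of the second. The nodes of this layered graph will be the cells. There are $O(\sqrt M)$ layers, and a path through all layers selects a pair $(t,u)$.

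*The states.* The header contains $\beta$, $\theta$, the parity of $u$, an initial flag, and a final flag. A state at a leaf is just a header.

At leaf $t$ of the first tree, keep only headers that satisfy (P1)–(P3). Permit the initial flag only if $t=0$, and the final flag only if $t=N$. At leaf $u$ of the second tree, keep only headers with the correct parity. Permit the initial flag only if $u=0$, and attach test $u$ if $\theta=1$. The flags designate the initial and final states.

A state at an inner node additionally records the child taken and two bits. These bits say whether the selected leaf is the first leaf, and whether it is the last leaf, below that child. They are determined by the record at the child, and both are true if the child is a leaf. The arcs can therefore enforce their correctness.

*The forbidden pairs.* At an inner node, forbid every pair of states that take different children, with one exception. The pair is allowed if its first state selects the last leaf below the left child and its second state selects the first leaf below the right child. At the highest branching node of the second tree, also allow the change from the last leaf below the right child to the first leaf below the left child.

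The root paths of two different leaves take different children at exactly one common node, their lowest common ancestor. These pairs therefore enforce precisely the first two conditions of (5). For the third condition, additionally forbid those pairs in the first cell whose headers violate it. Every forbidden pair consists of distinct states.

All cells have bounded size. Removing the root of the second tree from the cell graph leaves a forest of bounded pathwidth, in which each memory element is adjacent to at most one leaf. Hence the system has constant width, and it can be constructed in polynomial time. $\square$

## References

Belenguer, J. M., & Benavent, E. (2003). A cutting plane algorithm for the capacitated arc routing problem. *Computers & Operations Research, 30*(5), 705–728.

Bode, C., & Irnich, S. (2012). Cut-first branch-and-price-second for the capacitated arc-routing problem. *Operations Research, 60*(5), 1167–1182.

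Bode, C., & Irnich, S. (2014). The shortest-path problem with resource constraints with $(k,2)$-loop elimination and its application to the capacitated arc-routing problem. *European Journal of Operational Research, 238*, 415–426.

Bodlaender, H. L. (1996). A linear-time algorithm for finding tree-decompositions of small treewidth. *SIAM Journal on Computing, 25*(6), 1305–1317.

De Biasi, M., & Ophelders, T. (2018). The complexity of snake and undirected NCL variants. *Theoretical Computer Science, 748*, 55–65.

Dror, M. (1994). Note on the complexity of the shortest path models for column generation in VRPTW. *Operations Research, 42*(5), 977–978.

Fluschnik, T., Kellerhals, L., & Renken, M. (2024). Locally rainbow paths. arXiv:2402.12905.

Grötschel, M., Lovász, L., & Schrijver, A. (1988). *Geometric algorithms and combinatorial optimization*. Berlin: Springer.

Gupta, S., Sa'ar, G., & Zehavi, M. (2020). The parameterized complexity of motion planning for snake-like robots. *Journal of Artificial Intelligence Research, 69*, 191–229.

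Impagliazzo, R., & Paturi, R. (2001). On the complexity of $k$-SAT. *Journal of Computer and System Sciences, 62*(2), 367–375.

Impagliazzo, R., Paturi, R., & Zane, F. (2001). Which problems have strongly exponential complexity? *Journal of Computer and System Sciences, 63*(4), 512–530.

Irnich, S., & Villeneuve, D. (2006). The shortest path problem with resource constraints and $k$-cycle elimination for $k\ge3$. *INFORMS Journal on Computing, 18*(3), 391–406.

Letchford, A. N., & Oukil, A. (2009). Exploiting sparsity in pricing routines for the capacitated arc routing problem. *Computers & Operations Research, 36*(7), 2320–2327.

Lokshtanov, D., Marx, D., & Saurabh, S. (2018). Slightly superexponential parameterized problems. *SIAM Journal on Computing, 47*(3), 675–702.

Savitch, W. J. (1970). Relationships between nondeterministic and deterministic tape complexities. *Journal of Computer and System Sciences, 4*(2), 177–192.

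Spliet, R. (2023). The complexity of the pricing problem of the set partitioning formulation of vehicle routing problems. *Operations Research*. doi:10.1287/opre.2023.2481.

Wrochna, M. (2018). Reconfiguration in bounded bandwidth and tree-depth. *Journal of Computer and System Sciences, 93*, 1–10.

You, Z. R. (2026). What should a column remember? An anatomy of the $ng$-route relaxation. arXiv:2612.19839.
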